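\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\normalsize\bf Sharp worst-case bounds on the stress of out-of-sample dimensionality reduction with $m$ landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Out-of-sample dimensionality reduction methods place each data point using only its distances to $m$ landmarks, and their accuracy is commonly reported as the normalized stress. We determine the worst-case cost of this restriction, up to factors depending only on the embedding dimension $k$. Let $k\ge2$, let $m$ exceed a constant depending on $k$, and suppose that the data have an embedding of stress at most $s\le1$. We prove that least-squares trilateration from $m$ suitably chosen and weighted landmarks attains stress $O(s+\sqrt{s\beta})$, where $\beta=m^{-3/2}$ for $k=2$, $\beta=1/(m\sqrt{\log m})$ for $k=3$, and $\beta=1/m$ for $k\ge4$. No out-of-sample method does better in the worst case, even on Euclidean data. In particular, stress $O(s)$ in the plane takes $\Theta(s^{-2/3})$ landmarks. In contrast, landmark multidimensional scaling can have stress of order $\sqrt s$ for every choice and number of landmarks. For metric data, we also give a randomized algorithm that attains stress $O(s+\beta)$ in time linear in the number of points and exponential in $m\log m$. Finally, given the stored data and a stress minimizer, we maintain the sharp bound online with $4m$ landmarks and two replacements per arrival.
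\end{abstract}

\section{Introduction}

Multidimensional scaling (MDS) represents data by points of a low-dimensional Euclidean space whose distances approximate the given ones. The standard measure of its error is Kruskal's stress \cite{Kruskal}. When the data set is large or still arriving, one usually fixes the coordinates of a few landmarks and places every other point from its distances to them. Landmark multidimensional scaling (LMDS) does so by a linear formula in the squared distances \cite{dST}. Least-squares trilateration instead moves the point to the position that best fits those distances \cite{NgZhang,Herath}.

Thongprayoon and Masuda \cite{TM} considered how to replace landmarks as a time series unfolds. They keep the landmarks as a dominating set of a geometric graph, embed by LMDS, and evaluate the result by the normalized stress, including its dependence on the number $m$ of landmarks. Their theorems concern the running time and the dislocation caused by one replacement, whereas their evidence on the stress is numerical. This leaves a basic question. How close to the optimal stress can a method with $m$ landmarks be guaranteed to come, and which method achieves this?

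Earlier theory does not settle the question. The closest results that we know are the perturbation bounds for lateration of Arias-Castro, Javanmard, and Pelletier \cite{AJP} and of Arias-Castro and Vishwanath \cite{AV}. They control the error of the coordinates and diverge as the landmarks approach a hyperplane. Nearly flat configurations turn out to be the ones that determine the answer. Kleinberg, Slivkins, and Wexler \cite{KSW} use a few beacons to control the multiplicative distortion of most pairs. Dynamic $k$-center algorithms control the covering radius of the landmarks \cite{FS}. Approximation algorithms for additive error on the line \cite{Dhamdhere} and for the related Kamada--Kawai objective \cite{Demaine,Bakshi} may use the whole distance matrix.

We answer the question up to factors depending only on the embedding dimension $k$. For $k\ge2$ and $m\ge m_0(k)$, among data sets whose optimal stress is at most $s\le1$, the best possible guarantee is of order
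\begin{equation}\label{eq:law}
s+\sqrt{s\,\beta_k(m)},\qquad
\beta_k(m)=\begin{cases}m^{-3/2},&k=2,\\ m^{-1}(\log m)^{-1/2},&k=3,\\ m^{-1},&k\ge4.\end{cases}
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) is attained by weighted least-squares trilateration, with landmark coordinates taken from any embedding of stress at most $s$. It does not depend on the number of points or on any condition number, and it does not need the triangle inequality. The lower bound (Theorem~\ref{thm:lower}) holds for every function of the landmark distances. We deduce the worst-case number of landmarks needed for stress $O(s)$ in every dimension, including $k=1$ (Corollary~\ref{cor:count}). LMDS does not reach this accuracy with any number of landmarks when $k\ge2$ (Theorem~\ref{thm:lmds}).

Two further results concern metric data and $k\ge2$. A randomized algorithm obtains stress $O(s+\beta_k(m))$ without being given an embedding, in time linear in the number of points and exponential in $m\log m$ (Theorem~\ref{thm:sample}). An online algorithm that stores the data and can minimize the stress maintains \eqref{eq:law} with two landmark replacements per arrival (Theorem~\ref{thm:online}).

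\section{Trilateration and landmark selection}

In this section, we define the problem and describe how we select landmarks.

\subsection{Goodness of embedding}

Let $X$ be a set of $n$ data points, with repetitions allowed, and let $\mu$ be the uniform probability measure on $X$. A dissimilarity $d$ is a symmetric nonnegative function on $X\times X$ that vanishes on the diagonal but not identically. We call it a metric if it obeys the triangle inequality. For a function $q$ on $X\times X$, put $\|q\|^2=\iint q^2\,d\mu\,d\mu$. For $\psi:X\to\R^k$, put $d_\psi(x,y)=|\psi(x)-\psi(y)|$. The normalized stress used in \cite{TM} and its optimum are
\[
\sigma(\psi)=\frac{\|d-d_\psi\|}{\|d\|},\qquad \sigma^*=\min_{\psi:X\to\R^k}\sigma(\psi)\le1 .
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. Constants in $O(\cdot)$ may also depend on $k$. We extend \eqref{eq:law} by setting $\beta_1(m)=2^{-m}$.

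\subsection{Out-of-sample embeddings}

An \emph{out-of-sample embedding} with landmark set $L\subseteq X$ is a map of the form $\psi(x)=F\big((d(x,y))_{y\in L}\big)$. Both $L$ and $F$ may depend on the entire data set.

Given coordinates $z_y\in\R^k$ and weights $\nu(y)>0$ for $y\in L$, a \emph{trilateration} is a map satisfying
\begin{equation}\label{eq:tri}
\psi(x)\in\operatorname*{argmin}_{p\in\R^k}\ \sum_{y\in L}\nu(y)\big(|p-z_y|-d(x,y)\big)^2
\end{equation}
for all $x\in X$. With any fixed rule for ties, it is an out-of-sample embedding specified by the landmarks and $(k+1)|L|$ numbers.

\subsection{Selecting landmarks by matching moments}\label{sub:select}

Let $z:X\to\R^k$ be a reference embedding. To \emph{test} a weight $w:X\to[0,\infty)$ means to require that the nonnegative measure $\nu$ on $X$ satisfy
\begin{equation}\label{eq:test}
\int w(y)\,\pi(z_y)\,d\nu(y)=\int w(y)\,\pi(z_y)\,d\mu(y)
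\end{equation}
for every polynomial $\pi$ of degree at most two. Testing $O(m)$ weights imposes $O(m)$ linear equations, which $\mu$ itself solves. By Carath\'eodory's theorem, they have a nonnegative solution $\nu$ with $O(m)$ atoms. We use these atoms as the landmarks and their masses as the weights in \eqref{eq:tri}. This use of Carath\'eodory's theorem is familiar from exact summaries for least squares \cite{MJF}. The work lies in choosing $O(m)$ weights that control the stress.

\section{Mathematical properties}\label{sec:math}

In this section, we prove the upper bound. Until Theorem~\ref{thm:upper}, $\mu$ may be any probability measure with full support on a finite set $X$, the maps $z,\psi:X\to\R^k$ are arbitrary, and $m\ge2$. The tested weights will depend only on $\mu$, $z$, and $m$, and never on $\psi$.

Let $v_x=\psi(x)-z_x$ be the dislocation of $x$, and write $r=|z_x-z_y|$. Moving $x$ alone changes its distance and squared distance to $y$ by
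\[
g(x,y)=|\psi(x)-z_y|-r,\qquad
f(x,y)=|\psi(x)-z_y|^2-r^2=|v_x|^2+2v_x\cdot(z_x-z_y).
\]
Both vanish when $v_x=0$, and we skip such $x$ in pointwise estimates. The sum $|\psi(x)-z_y|+r$ lies between $\max\{r,|v_x|\}$ and $2r+|v_x|$. Therefore,
\begin{equation}\label{eq:fg}
|g(x,y)|\le|v_x|,\qquad g(x,y)^2\asymp\frac{f(x,y)^2}{(r+|v_x|)^2}.
\end{equation}
Because $f$ is affine in $z_y$, a tested weight $w$ satisfies $\int f^2w\,d\mu(y)=\int f^2w\,d\nu(y)$ for every $x$. For $\lambda\in\{\mu,\nu\}$, define
\[
G_\lambda(x)=\int g(x,y)^2\,d\lambda(y),\qquad\text{and put}\qquad \eta^2=\int G_\nu\,d\mu .
\]
Trilateration will make $\eta$ small. We first bound $\|d_\psi-d_z\|$ in terms of $G_\mu$, and then compare $G_\mu$ with $G_\nu$.

\subsection{Moving all points at once}

\begin{lemma}\label{lem:trace}
For every nonnegative measure $\theta$ on $X$,
\[
\Big(\int|v_x|^2\,d\theta\Big)^2\le(k+1)\iint f^2\,d\theta\,d\theta .
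\]
\end{lemma}
\begin{proof}
The matrix with entries $\sqrt{\theta(x)\theta(y)}\,f(x,y)$ has rank at most $k+1$ and trace $\int|v_x|^2d\theta$. The trace is at most the sum of the singular values, and hence at most $\sqrt{k+1}$ times the Frobenius norm.
\end{proof}

We localize this inequality using shifted dyadic grids, following Chan \cite{Chan}. Let $B$ be the least odd integer greater than $k$. For $0\le j<B$ and $i\in\mathbb Z$, let $t$ be the residue of $j2^{-i}$ modulo $B$. Level $i$ of the grid $\mathcal D_j$ consists of the half-open cubes of side $2^i$ with vertices in $2^i(\mathbb Z^k+(t/B)(1,\ldots,1))$. Consecutive levels are nested, and $\mathcal D_0$ is the usual dyadic grid. Two points at distance less than $2^i/B$ are separated at level $i$ by at most one grid in each coordinate. Thus, some grid has a cube of that level containing both.

We denote the side of a cube $Q$ by $\ell_Q$ and write $y\in Q$ for $z_y\in Q$. Put
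\[
W^j_x(y)=\sum_{Q\in\mathcal D_j:\ x,y\in Q,\ \ell_Q\ge|v_x|}\ell_Q^{-2}.
\]
Summing a geometric series gives the upper bound in
\begin{equation}\label{eq:W}
\sum_jW^j_x(y)\asymp(r+|v_x|)^{-2},
\end{equation}
and the shifting property gives the lower bound. Next, let $Q^-=\{x\in Q:|v_x|\le\ell_Q\}$ and
\[
A(Q)=\int_{Q^-}|v_x|^2\,d\mu,\qquad E_\lambda(Q)=\ell_Q^{-2}\int_{Q^-}\int_Qf(x,y)^2\,d\lambda(y)\,d\mu(x).
\]
Lemma~\ref{lem:trace}, applied to the restriction of $\mu$ to $Q^-$, and Eqs.~\eqref{eq:fg} and \eqref{eq:W} yield
\begin{equation}\label{eq:AE}
A(Q)^2\lesssim\ell_Q^2E_\mu(Q),\qquad \sum_j\sum_{Q\in\mathcal D_j}E_\lambda(Q)\lesssim\int G_\lambda\,d\mu .
\end{equation}

\begin{lemma}\label{lem:decouple}
We have $\|d_\psi-d_z\|^2\lesssim\int G_\mu\,d\mu$.
\end{lemma}
\begin{proof}
Consider a pair with $|v_x|\ge|v_y|$. If $|v_x|\ge4r$, then $g(x,y)\ge|v_x|-2r\ge|v_x|/2$. Therefore, $|d_\psi-d_z|\le2|v_x|\le4g(x,y)$.

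If $|v_x|<4r$, we use the identity
\[
d_\psi(x,y)^2-r^2=f(x,y)+f(y,x)-2v_x\cdot v_y .
\]
Dividing by $d_\psi+r\ge r$ and using $|f|\le6r|g|$, we obtain
\[
|d_\psi-d_z|\le6|g(x,y)|+6|g(y,x)|+2|v_x||v_y|/r .
\]
Some cube $Q$ of one of the grids contains $x$ and $y$ and has $4r\le\ell_Q\lesssim r$, so $x,y\in Q^-$. Hence, the integral of $|v_x|^2|v_y|^2/r^2$ over these pairs is at most a constant times $\sum_j\sum_{Q\in\mathcal D_j}A(Q)^2/\ell_Q^2$. Equation~\eqref{eq:AE} completes the proof.
\end{proof}

\subsection{A bound in every dimension}

In this and the next subsection, we normalize so that $\int z\,d\mu=0$ and $\int|z|^2d\mu=1$. We always test the weight $1$, so that $\nu$ is a probability measure with $\int|z|^2d\nu=1$. The following lemma handles points far from the origin. Put
\[
R_x=|z_x|+|v_x|,\qquad u_x=\frac{|v_x|}{1+R_x}.
\]

\begin{lemma}\label{lem:tails}
(i) For all $x$ and $y$, we have $g(x,y)^2\lesssim(G_\nu(x)+u_x^2)(1+|z_y|^2)$.

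(ii) If $R\ge1$ and the weight $(R+|z_y|)^{-2}$ is tested, then
\[
\int_{R_x>R}u_x^2\,d\mu\lesssim\frac\eta R,\qquad\int_{R_x\le R}|v_x|^2\,d\mu\lesssim R\eta .
\]
In particular, testing this weight for $R=1$ gives $\int u_x^2\,d\mu\lesssim\eta$.
\end{lemma}
\begin{proof}
(i) Let $g_0=|\psi(x)|-|z_x|$, $T_0=|\psi(x)|+|z_x|\ge R_x/2$, and $T=|\psi(x)-z_y|+r$. Then
\[
(g-g_0)T_0=g\,(T_0-T)-2v_x\cdot z_y,\qquad |T_0-T|\le2|z_y| .
\]
Hence, $|g-g_0|\le8|v_x||z_y|/R_x$. We also have $|g-g_0|\le2|v_x|$. Together, these bounds give $|g-g_0|\lesssim u_x(1+|z_y|)$. Integrating against $\nu$ shows that $g_0^2\lesssim G_\nu(x)+u_x^2$, and (i) follows.

(ii) Apply Lemma~\ref{lem:trace} to $d\theta(x)=R(R+R_x)^{-2}d\mu(x)$. Since $R_y\ge|z_y|$ and the weight is tested,
\[
\Big(\int\frac{R|v_x|^2}{(R+R_x)^2}\,d\mu\Big)^2\lesssim\iint\frac{R^2f(x,y)^2}{(R+R_x)^2(R+|z_y|)^2}\,d\nu(y)\,d\mu(x).
\]
We have $(R+R_x)(R+|z_y|)/R\ge R_x+|z_y|\ge r+|v_x|$. By \eqref{eq:fg}, the right-hand side is $O(\eta^2)$. Both claims follow.
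\end{proof}

The next lemma shows that $O(m)$ weights capture $G_\mu(x)$ for every $x$ and every dislocation, apart from a small exceptional set. It adapts the path compression used in compressed quadtrees \cite{HarPeled}.

\begin{lemma}\label{lem:chains}
Let $\theta$ be a probability measure on $X$. One can test $O(m)$ weights so that, for every $\psi$ and $x$, there is a set $N_x\subseteq X$ with
\[
\theta(N_x)\lesssim\frac1m,\qquad\int_{X\setminus N_x}g(x,y)^2\,d\mu(y)\lesssim G_\nu(x).
\]
\end{lemma}
\begin{proof}
Fix a grid $\mathcal D_j$. Its cubes are nested or disjoint, so we can order $X$ in such a way that the points in each cube form an interval. Mark the points at which the cumulative $\theta$-mass first reaches $1/m,2/m,\ldots,1$. An interval without a mark has mass less than $1/m$.

Group the cubes that contain a mark according to the set of marks that they contain. These sets are nested or disjoint, so there are at most $2m-1$ groups. Each group $\Gamma$ is totally ordered by inclusion. Let $I_\Gamma\subseteq J_\Gamma$ be the smallest and largest subsets of $X$ cut out by its cubes. The set $J_\Gamma\setminus I_\Gamma$ consists of at most two unmarked intervals. We test $\mathbf 1_{I_\Gamma}$. If $\Gamma$ has a smallest cube, we also test $w_\Gamma=\sum_{Q\in\Gamma}\ell_Q^{-2}\mathbf 1_Q$.

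List the cubes that contain $x$ and have $\ell_Q\ge|v_x|$ in increasing order. The list starts with unmarked cubes, if any. If it ever reaches a marked cube, it continues with an upper part $\Gamma'$ of one group $\Gamma_0$ and then with entire groups, each of which has a smallest cube. Define
\[
W'=\Big(\sum_{Q\in\Gamma'}\ell_Q^{-2}\Big)\mathbf 1_{I_{\Gamma_0}}+\sum_{\text{entire groups }\Gamma\text{ after }\Gamma_0}w_\Gamma ,
\]
with $W'=0$ if no marked cube occurs. Let $N^j_x$ consist of the points in the unmarked cubes of the list, together with $J_{\Gamma_0}\setminus I_{\Gamma_0}$ if $\Gamma_0$ exists. Then $\theta(N^j_x)\le3/m$. Moreover, $W'\le W^j_x$, with equality outside $N^j_x$. Since $W'$ is a finite combination of tested weights,
\[
\int_{X\setminus N_x^j}f^2W^j_x\,d\mu\le\int f^2W'\,d\mu=\int f^2W'\,d\nu\le\int f^2W^j_x\,d\nu\lesssim G_\nu(x).
\]
Take $N_x=\bigcup_jN_x^j$, sum over $j$, and use \eqref{eq:fg} and \eqref{eq:W}.
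\end{proof}

\begin{corollary}\label{cor:general}
One can test $O(m)$ weights so that
\begin{equation}\label{eq:pointwise}
G_\mu(x)\lesssim G_\nu(x)+\frac{u_x^2}{m}\quad\text{for all }x,\qquad\int G_\mu\,d\mu\lesssim\eta^2+\frac\eta m .
\end{equation}
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:chains} with $d\theta=\frac12(1+|z|^2)d\mu$, and bound the integral over $N_x$ by Lemma~\ref{lem:tails}(i). Then integrate over $x$, using Lemma~\ref{lem:tails}(ii) with $R=1$.
\end{proof}

\subsection{Dimensions one, two, and three}

Corollary~\ref{cor:general} has the desired rate for $k\ge4$. In lower dimensions, the points that are hard to place are confined to a small part of the space, and we can improve it.

All cubes in this subsection belong to $\mathcal D_0$, and $3Q$ is the concentric cube of side $3\ell_Q$. To \emph{test a cube} $Q$ means to test both $\mathbf 1_Q$ and $w_Q(y)=(\dist(z_y,Q)+\ell_Q)^{-2}$. A tested cube satisfies $E_\mu(Q)=E_\nu(Q)$.

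If $x\in Q^-$, then $w_Q(y)\lesssim(r+|v_x|)^{-2}$ for all $y$. The reverse bound holds when $y\notin3Q$, and it holds for all $y$ when $|v_x|\ge\ell_Q/2$. Therefore, for a tested cube $Q$ and $x\in Q^-$,
\begin{equation}\label{eq:window}
G_\mu(x)\le CG_\nu(x)+\begin{cases}0,&|v_x|\ge\ell_Q/2,\\ \int_{3Q}g(x,y)^2\,d\mu(y),&|v_x|<\ell_Q/2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:three}
For $k=3$, one can test $O(m)$ weights so that $\int G_\mu\,d\mu\lesssim\eta^2+\beta_3(m)\eta$.
\end{lemma}
\begin{proof}
We test the weights of Corollary~\ref{cor:general}, which also lets us assume that $m$ is large. Let $R\asymp m^{1/10}$ be a power of two, put $h=1/R$, and test $(R+|z_y|)^{-2}$. By \eqref{eq:pointwise} and Lemma~\ref{lem:tails}(ii), the points with $R_x>R$ contribute $O(\eta^2+\eta/(mR))$. From now on, let $R_x\le R$. For an affine plane $H$, put $O_H=\{y:\dist(z_y,H)>h\}$.

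First, suppose that $\mu(O_H)\ge2R^{-2}$ for every $H$. Let $H$ be the plane bisecting $z_x$ and $\psi(x)$, so that $|f(x,y)|=2|v_x|\dist(z_y,H)$. By Chebyshev's inequality, the points of $O_H$ with $|z_y|\le R$ have mass at least $R^{-2}$. They satisfy $r+|v_x|\le2R$, so \eqref{eq:fg} gives $G_\mu(x)\gtrsim R^{-6}|v_x|^2$. Hence, $u_x^2/m\lesssim m^{-2/5}G_\mu(x)$. For large $m$, we absorb this term into the left-hand side of \eqref{eq:pointwise} and obtain $G_\mu(x)\lesssim G_\nu(x)$.

Second, suppose that $\mu(O_H)<2R^{-2}$ for some $H$, which we fix. If $O_H$ is nonempty, apply Lemma~\ref{lem:chains} again, with $\theta$ equal to $\mu$ conditioned on $O_H$. This gives
\begin{equation}\label{eq:offslab}
\int_{O_H}g(x,y)^2\,d\mu(y)\lesssim G_\nu(x)+\frac{|v_x|^2}{mR^2}.
\end{equation}
We also test all cubes with side in $[h,R]$ that meet the ball of radius $R$ about the origin. There are $O(R^6)=O(m)$ of them. We divide the points into three classes.

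If $|v_x|\ge h/2$, then a tested cube containing $x$ has $\ell_Q/2\le|v_x|\le\ell_Q$. Equation~\eqref{eq:window} gives $G_\mu(x)\lesssim G_\nu(x)$.

If $|v_x|<h/2$ and $\dist(z_x,H)>5h$, let $Q$ be the cube of side $h$ containing $x$. All points in $3Q$ belong to $O_H$. By \eqref{eq:window}, \eqref{eq:offslab}, and Lemma~\ref{lem:tails}(ii), this class contributes $O(\eta^2+\eta/(mR))$.

Let $S$ be the remaining class, in which $|v_x|<h/2$ and $\dist(z_x,H)\le5h$. For a power of two $\ell\in[h,1]$, let $\mathcal Q_\ell$ be the set of cubes of side $\ell$ containing a point of $S$. These cubes are tested and lie within $O(\ell)$ of $H$. Comparison with the integral of $(1+|p|)^{-4}$ over $H$ shows that $\sum_{Q\in\mathcal Q_\ell}\ell^2(1+\dist(0,Q))^{-4}\lesssim1$. By \eqref{eq:AE} and the Cauchy--Schwarz inequality,
\[
\Big(\int_Su_x^2\,d\mu\Big)^2\le\Big(\sum_{Q\in\mathcal Q_\ell}\frac{A(Q)}{(1+\dist(0,Q))^2}\Big)^2\lesssim\sum_{Q\in\mathcal Q_\ell}E_\nu(Q).
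\]
The number of values of $\ell$ is of order $\log m$, and the right-hand sides sum to $O(\eta^2)$ by \eqref{eq:AE}. Therefore, $\int_Su_x^2\,d\mu\lesssim\eta/\sqrt{\log m}$, and \eqref{eq:pointwise} completes the proof.
\end{proof}

\begin{lemma}\label{lem:two}
For $k\in\{1,2\}$, one can test $O(m)$ weights so that $\int G_\mu\,d\mu\lesssim\eta^2+\beta_k(m)\eta$.
\end{lemma}
\begin{proof}
For $k=2$, let $\tau=m^{-2}$ and let $R\asymp m^2$ be a power of two. For $k=1$, let $\tau=4^{-m}$ and $R=2^m$. We test $(R+|z_y|)^{-2}$. By Lemma~\ref{lem:tails}, the points with $R_x>R$ contribute $O(\eta^2+\eta/R)$.

Call a cube $Q$ \emph{light} if $\mu(3Q)\ell_Q\le\tau$. Call it \emph{braced} if
\begin{equation}\label{eq:braced}
\int\big(|c+v-z_y|-|c-z_y|\big)^2d\mu(y)\ge2\mu(3Q)|v|^2
\end{equation}
for all $c\in Q$ and all vectors $v$ with $|v|\le\ell_Q$. Call it \emph{active} if $\ell_Q\le R$ and it is neither light nor braced. We test the active cubes, their children, and the $O(1)$ cubes of side $R$ that meet the ball of radius $R$ about the origin. We show below that there are $O(m)$ active cubes.

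Given $x$ with $R_x\le R$, descend through the cubes containing $x$, starting at side $R$. Stop at the first cube $P$ that is not active or has $\ell_P\le2|v_x|$. Then $P$ is tested and $x\in P^-$. If $\ell_P\le2|v_x|$, then \eqref{eq:window} gives $G_\mu(x)\lesssim G_\nu(x)$. The same holds if $P$ is braced, because the last term in \eqref{eq:window} is then at most $\mu(3P)|v_x|^2\le G_\mu(x)/2$. Otherwise, $P$ is light. By \eqref{eq:AE}, the last terms in \eqref{eq:window} for such $x$ integrate to at most
\[
\sum_{P\text{ tested, light}}\mu(3P)A(P)\lesssim\tau\sum_{P\text{ tested}}\sqrt{E_\nu(P)}\lesssim\tau\sqrt m\,\eta\lesssim\beta_k(m)\eta .
\]
It remains to count the active cubes.

For $k=1$, the integrand in \eqref{eq:braced} equals $|v|^2$ outside $3Q$. Thus, an unbraced interval has $\mu(3Q)>1/3$, and there are at most nine of each length. Active intervals have lengths in $(\tau,R]$, so their number is $O(m)$.

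For $k=2$ and powers of two $\ell$ and $\alpha$, let $N(\ell,\alpha)$ be the number of unbraced squares of side $\ell$ with $\alpha<\mu(3Q)\le2\alpha$. The squares $3Q$ have bounded overlap, so $N(\ell,\alpha)\lesssim1/\alpha$.

For a second bound, take one of these squares $Q$ and a pair $(c,v)$ violating \eqref{eq:braced}. Suppose that $|v_2|\ge|v|/\sqrt2$; otherwise, exchange rows and columns below. Let $Q'$ be a square of side $\ell$ in the same column, at least $20$ squares away. For $y\in3Q'$, the vector $c-z_y$ has a horizontal component of size at most $2\ell$ and a vertical component of size $D\ge18\ell$. Hence,
\[
\big||c+v-z_y|^2-|c-z_y|^2\big|\ge|v|(\sqrt2D-5\ell)\ge|v|D,\qquad |c+v-z_y|+|c-z_y|\le3D .
\]
The integrand in \eqref{eq:braced} is therefore at least $|v|^2/9$ on $3Q'$. Since \eqref{eq:braced} fails, the union of all these sets $3Q'$ has mass at most $36\alpha$. Consequently, the column contains only $O(1)$ squares with $\mu(3Q')>\alpha$.

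It follows that, for any $T>0$, only $O(1+T/\ell)$ of the counted squares have $3Q$ meeting the disk of radius $T$ about the origin. By Chebyshev's inequality, there are $O(1/(\alpha T^2))$ others. Taking $T=(\ell/\alpha)^{1/3}$ gives
\[
N(\ell,\alpha)\lesssim1+\ell^{-2/3}\alpha^{-1/3}.
\]
Active squares have $\tau/(2\ell)<\alpha<1$. We use the first bound for $\ell\le1/m$ and the second for $\ell>1/m$. Summing over $\alpha$, we find that the number of active squares is at most a constant times
\[
\sum_{\ell\le1/m}\frac\ell\tau+\sum_{1/m<\ell\le R}\Big(\log m+(\ell\tau)^{-1/3}\Big)\lesssim m,
\]
where both sums run over powers of two.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:quadrature}
Let $k\ge1$ and $m\ge2$. For any $\mu$ and $z$, there are $O(m)$ weights with the following property. If $\nu$ satisfies \eqref{eq:test} for these weights, then every $\psi:X\to\R^k$ satisfies
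\[
\|d_\psi-d_z\|^2\lesssim\eta^2+\beta_k(m)\,\eta\,\|d_z\|,\qquad\text{where }\eta^2=\iint g^2\,d\nu(y)\,d\mu(x).
\]
\end{theorem}
\begin{proof}
If $z$ is constant, testing $1$ gives $\eta^2=\int|v_x|^2d\mu\gtrsim\|d_\psi\|^2$. Otherwise, translate and rescale $z$ and $\psi$ to obtain the normalization above, under which $\|d_z\|=\sqrt2$. Combine Lemma~\ref{lem:decouple} with Corollary~\ref{cor:general}, Lemma~\ref{lem:three}, or Lemma~\ref{lem:two}, according to the value of $k$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $m\ge m_0(k)$. Let $d$ be any dissimilarity on a finite set $X$, and let $z:X\to\R^k$ satisfy $\sigma(z)\le s\le1$. There are at most $m$ landmarks and weights $\nu$ such that every trilateration \eqref{eq:tri} with the landmark coordinates $z_y$ satisfies
\[
\sigma(\psi)\lesssim s+\sqrt{s\,\beta_k(m)} .
\]
For $k=1$, the same bound holds with $O(m)$ landmarks.
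\end{theorem}
\begin{proof}
Let $\varepsilon=\|d-d_z\|$ and $e(y)=\int(d-d_z)^2(x,y)\,d\mu(x)$. To the equations from Theorem~\ref{thm:quadrature}, add $\int e\,d\nu=\int e\,d\mu=\varepsilon^2$. As in section~\ref{sub:select}, there is a solution $\nu$ with $O(m)$ atoms. The point $z_x$ is a competitor in \eqref{eq:tri}, so the triangle inequality in $L^2(\nu)$ gives
\begin{equation}\label{eq:compete}
G_\nu(x)\le4\int(d-d_z)^2(x,y)\,d\nu(y).
\end{equation}
Hence, $\eta\le2\varepsilon$. Since $\|d_z\|\le2\|d\|$, Theorem~\ref{thm:quadrature} yields
\begin{equation}\label{eq:raw}
\|d-d_\psi\|^2\lesssim\varepsilon^2+\beta_k(m)\,\varepsilon\,\|d\| .
\end{equation}
Divide by $\|d\|^2$. For $k\ge2$, we can reduce the number of landmarks to $m$ by dividing the parameter $m$ by a constant, which changes $\beta_k$ by only a constant factor.
\end{proof}

To summarize, any embedding of stress at most $s\le1$ can be replaced by a trilateration with the loss shown in \eqref{eq:law}. We next show that this loss is unavoidable.

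\section{Lower bounds and landmark multidimensional scaling}

In this section, we use one observation repeatedly: an out-of-sample embedding gives the same coordinates to two points whose distances to the landmarks agree. We denote standard basis vectors by $e_i$.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $m\ge m_0(k)$, and $0<s\le1$. There is a finite Euclidean data set with $\sigma^*\le s$ on which every out-of-sample embedding with at most $m$ landmarks satisfies
\[
\sigma(\psi)\gtrsim s+\sqrt{s\,\beta_k(m)} .
\]
\end{theorem}
\begin{proof}
It suffices to give one data set for each term.

For the first term, take $\gamma e_1,\ldots,\gamma e_{2m}$ with $\gamma=s/2$, together with $2m$ copies of $e_0$. Mapping the former points to the origin and the latter to a unit vector changes each distance by at most $\sqrt2\gamma$. Since $\|d\|^2\ge1/2$, we have $\sigma^*\le s$. At least $m$ of the points $\gamma e_i$ are not landmarks, and they all receive the same coordinates. Hence, a constant fraction of the pairs have error $\sqrt2\gamma$, and $\sigma(\psi)\gtrsim s$.

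For the second term, put $N=2m$. Choose distinct points $t_1,\ldots,t_N$ of a grid in $[0,1]^{k-1}$ with spacing $1/\lceil N^{1/(k-1)}\rceil$. For $0<\gamma\le1$, the data are
\begin{equation}\label{eq:twins}
x_i^\pm=(t_i,\pm\gamma e_i)\in\R^{k-1}\times\R^N,\qquad1\le i\le N .
\end{equation}
A ball of sufficiently small constant radius contains at most half of the $t_i$, so $\|d\|\asymp1$.

Define $z(x_i^\pm)=(t_i,\pm\gamma)\in\R^k$. This map preserves the distance between $x_i^+$ and $x_i^-$. For points with indices $i\ne j$, we have $d^2=|t_i-t_j|^2+2\gamma^2$, whereas $d_z^2$ is $|t_i-t_j|^2$ or $|t_i-t_j|^2+4\gamma^2$. Therefore, $|d-d_z|\le2\gamma^2/|t_i-t_j|$. Summing over shells of the grid gives
\[
\frac1{N^2}\sum_{i\ne j}|t_i-t_j|^{-2}\lesssim\begin{cases}m,&k=2,\\ \log m,&k=3,\\1,&k\ge4.\end{cases}
\]
In each case, the right-hand side is $(m\beta_k(m))^{-2}$. Thus, $\gamma^2=c\,s\,m\beta_k(m)$ with a small constant $c$ ensures that $\sigma^*\le s$.

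For at least $m$ indices $i$, neither $x_i^+$ nor $x_i^-$ is a landmark. These two points have equal distances to every other data point, so they receive the same coordinates, although they are $2\gamma$ apart. Hence, $\sigma(\psi)^2\gtrsim m\gamma^2/m^2\asymp s\beta_k(m)$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $m_k(s,a)$ be the least $m$ such that every finite metric data set with $\sigma^*\le s$ has an out-of-sample embedding with at most $m$ landmarks and stress at most $as$. For fixed $k$ and any fixed $a\ge a_0(k)$, as $s\to0$,
\[
m_k(s,a)=\begin{cases}\Theta(\log(1/s)),&k=1,\\ \Theta(s^{-2/3}),&k=2,\\ \Theta\big(s^{-1}(\log(1/s))^{-1/2}\big),&k=3,\\ \Theta(s^{-1}),&k\ge4,\end{cases}
\]
with constants depending on $k$ and $a$. The same holds if we allow only trilaterations, only Euclidean data, or both.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $\beta_k(m)\le s$. For $k\ge2$, Theorem~\ref{thm:lower} shows that $\beta_k(m)\lesssim a^2s$ is necessary.

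For $k=1$, let $N=2m$ and let $K\ge2$ be real. Take $\lceil K^N\rceil$ copies of the origin and, for $1\le j\le N$, take $\lceil K^{N-j}\rceil$ copies of each of $\pm K^je_j$. The two locations at level $j$ each have mass of order $K^{-j}$, and $\|d\|^2\asymp K^N$. The map $\pm K^je_j\mapsto\pm K^j$, $0\mapsto0$ errs only between levels $1\le i<j$, and there by at most $2K^i$. Since $\sum_{i<j}K^{-i-j}K^{2i}\lesssim N/K$, we obtain $(\sigma^*)^2\le C_0NK^{-N-1}$ for an absolute constant $C_0\ge1$.

At least $m$ levels contain no landmark. The two locations of such a level are merged, which adds $\gtrsim1$ to $\|d-d_\psi\|^2$. Therefore, $\sigma(\psi)^2\gtrsim NK^{-N}$. Choose $K$ so that $C_0NK^{-N-1}=s^2$. Then $K\ge s^{-2/(2m+1)}$. If $m$ is at most a small multiple of $\log(1/s)$, then $K\ge2$ and $\sigma(\psi)\gtrsim\sqrt K\,s$ exceeds $as$.
\end{proof}

Bakshi et al.\ \cite{Bakshi} showed that principal component analysis can be arbitrarily far from optimal for the Kamada--Kawai objective. The data set \eqref{eq:twins} gives a quantitative statement of this kind for the stress.

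\begin{theorem}\label{thm:lmds}
Let $k\ge2$ and $0<s\le1$. There are arbitrarily large Euclidean data sets with $\sigma^*\le s$ on which the LMDS has stress $\gtrsim\sqrt s$ for every set of landmarks, including $L=X$.
\end{theorem}
\begin{proof}
On Euclidean data, the LMDS is, up to an isometry, the orthogonal projection $\Pi$ onto a principal subspace of the landmarks of dimension at most $k$ \cite{dST}. Use \eqref{eq:twins} with $N=2k$ and $\gamma^2=cs$. The estimate in the proof of Theorem~\ref{thm:lower} gives $\sigma^*\le s$ for small $c$. Because $\sum_{i\le N}|\Pi(0,e_i)|^2\le k$, some $i$ has $|\Pi(0,e_i)|^2\le1/2$. The distance between $x_i^+$ and $x_i^-$ then shrinks by at least $(2-\sqrt2)\gamma$, so the stress is $\gtrsim\gamma$. Repeating every point equally often affects none of these estimates.
\end{proof}

\begin{remark}
A constant factor in front of $s$ cannot be avoided. On a regular simplex with $n\gg m$ vertices, all non-landmarks receive the same coordinates, so $\sigma(\psi)\ge1-o(1)$. Splitting the vertices evenly between two locations gives $\sigma^*\le1/\sqrt2$.
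\end{remark}

\section{Finding and replacing the landmarks}

Theorem~\ref{thm:upper} starts from an embedding of all the data. In this section, we first remove that requirement and then consider data that arrive sequentially.

\subsection{Selecting landmarks from a sample}

The next proof combines importance sampling with a sample compression argument in the manner of Littlestone and Warmuth \cite{LW}. We count operations on real numbers at unit cost.

\begin{theorem}\label{thm:sample}
Let $k\ge2$ and $m\ge m_0(k)$. Given a metric on $n$ points, a randomized algorithm evaluates $O(nm)+m^{O(1)}$ distances and runs in time $nm^{O(1)}+e^{O(m\log m)}$. It returns an out-of-sample embedding with at most $m$ landmarks such that, with probability at least $0.9$,
\[
\sigma(\psi)\lesssim\sigma^*+\beta_k(m).
\]
\end{theorem}
\begin{proof}
\emph{Algorithm.} Pick $o\in X$ uniformly at random, and rescale $d$ so that $\int d(x,o)^2d\mu=1$. Put $\omega(x)=(1+d(x,o)^2)/2$, $\delta=m^{-2}$, and $M=m^{10}$. Let $\Lambda(x)$ be the set of points of the lattice $\delta\sqrt{\omega(x)}\,\mathbb Z^k$ with norm at most $3\sqrt{\omega(x)}$. Draw $y_1,\ldots,y_M$ independently from the probability measure $\omega\,d\mu$, and let $\hat\mu$ give mass $1/(M\omega(y_i))$ to the $i$th draw.

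A \emph{candidate} selects between $1$ and $m-1$ draws as landmarks. It gives each selected $y_i$ a coordinate in $\Lambda(y_i)$ and a weight $j\hat\mu(y_i)$ with $j\in\{1,\ldots,M\}$. It defines $\psi(x)$ by \eqref{eq:tri}, with $p$ restricted to $\Lambda(x)$. This is an out-of-sample embedding once we include $o$ as a landmark. The candidates are indexed by a list of $e^{O(m\log m)}$ tuples of integers that does not depend on the draws. We return the candidate minimizing
\[
\hat S(\psi)=\iint(d-d_\psi)^2\,d\hat\mu\,d\hat\mu .
\]
Since $|\Lambda(x)|=m^{O(1)}$, the stated resource bounds hold.

\emph{A good embedding on the lattices.} The triangle inequality gives $\|d\|\le2$. Before rescaling, the expectation of $\int d(x,o)^2d\mu$ is $\|d\|^2$. Thus, Markov's inequality gives $\|d\|\gtrsim1$ with probability at least $0.98$, which we now assume.

Let $z^*$ be an optimal embedding with mean zero, and let $\varepsilon_x$ be the $L^2(\mu)$ norm of $(d-d_{z^*})(x,\cdot)$. Then
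\[
|z^*_x|\le\Big(\int d_{z^*}(x,y)^2d\mu(y)\Big)^{1/2}\le d(x,o)+1+\varepsilon_x\le2\sqrt{\omega(x)}+\varepsilon_x .
\]
Hence, $z^*_x$ lies within $\varepsilon_x+O(\delta\sqrt{\omega(x)})$ of some $z_x\in\Lambda(x)$, and $\|d-d_z\|\lesssim\sigma^*+\delta$.

\emph{A good candidate.} With probability at least $0.97$, we have $\hat S(z)\lesssim(\sigma^*+\delta)^2$ by Markov's inequality, and $\hat\mu$ has total mass in $[1/2,2]$ by Chebyshev's inequality. Also, $\iint d_z^2\,d\hat\mu\,d\hat\mu\lesssim1$, because $|z|^2\le9\omega$ and $\int\omega\,d\hat\mu=1$.

Select $\nu$ as in the proof of Theorem~\ref{thm:upper}, with $\hat\mu$ in place of $\mu$ and at most $m-1$ atoms. A total mass in $[1/2,2]$ affects only the constants. Impose the additional equation $\int\omega\,d\nu=1$, which forces $\nu(y_i)\le M\hat\mu(y_i)$. Round each weight up to a multiple of $\hat\mu(y_i)$. The result $\nu'$ satisfies $\nu\le\nu'\le\nu+\hat\mu$ and, with the coordinates $z_{y_i}$, is a candidate. Since $z_x\in\Lambda(x)$, Eq.~\eqref{eq:compete} holds for $\nu'$. Therefore,
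\[
\int G_\nu\,d\hat\mu\le\int G_{\nu'}\,d\hat\mu\le8\hat S(z).
\]
Theorem~\ref{thm:quadrature} shows that this candidate has $\hat S(\psi)\lesssim(\sigma^*+\beta_k(m))^2$.

\emph{From the sample to the data.} For every candidate, the function $(d-d_\psi)^2(x,y)/(\omega(x)\omega(y))$ is bounded by a constant, and $\hat S(\psi)$ is its average over pairs of draws. Fix a candidate and condition on its selected draws, which fixes $\psi$. The conditional mean of $\hat S(\psi)$ is $\|d-d_\psi\|^2+O(m/M)$. Changing one other draw changes $\hat S(\psi)$ by $O(1/M)$. By the bounded differences inequality \cite{McDiarmid}, a deviation of $\delta^2$ from the mean has probability at most $2e^{-cM\delta^4}=2e^{-cm^2}$. For large $m$, a union bound gives $\|d-d_\psi\|^2\le\hat S(\psi)+O(\delta^2)$ for all candidates, with probability at least $0.99$. Since $\delta\lesssim\beta_k(m)$, the theorem follows.
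\end{proof}

\subsection{Updating landmarks online}

We now let points $x_1,x_2,\ldots$ of a metric space arrive one at a time. As in \cite{TM}, past data remain available and may become landmarks. A replacement inserts one landmark and, if the budget is exceeded, removes another. We schedule the replacements by global rebuilding \cite{Overmars}.

\begin{theorem}\label{thm:online}
Let $k\ge2$ and $m\ge m_0(k)$. A deterministic online algorithm with access to the past data and to an exact stress minimizer can keep at most $4m$ landmarks, make at most two replacements per arrival, and provide the following. At each time $t$ at which the data do not all coincide, it gives an out-of-sample embedding of $X_t=\{x_1,\ldots,x_t\}$ from the current landmarks with
\[
\sigma(\psi)\lesssim\sigma_t^*+\sqrt{\sigma^*_t\,\beta_k(m)},
\]
where $\sigma_t^*$ is the optimal stress of $X_t$. The embedding consists of two successive trilaterations.
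\end{theorem}
\begin{proof}
Put $\|q\|_t^2=\sum_{x,y\in X_t}q(x,y)^2$ and $\varepsilon_t=\min_z\|d-d_z\|_t$. Both $\varepsilon_t$ and $\|d\|_t$ are nondecreasing in $t$. At time $jm$, apply Theorem~\ref{thm:upper} to an optimal embedding of $X_{jm}$, obtaining landmarks $L_j$ and a trilateration $\varphi_j$. If those points coincide, use a constant map. During each of the next $m$ arrivals, insert one point of $L_j$ that is still missing, if there is one. In addition, insert every arriving point. We set $L_0=\emptyset$.

At time $t$, let $j=\max\{0,\lceil t/m\rceil-2\}$, and call $x_{jm+1},\ldots,x_t$ \emph{recent}. We retain $L_j$, the recent points, and the inserted part of $L_{j+1}$. These are at most $4m$ points, and any other landmark may be removed.

Define $\hat d(x,y)=d(x,y)$ if $x$ or $y$ is at distance zero from a recent point. Otherwise, define $\hat d(x,y)=|\varphi_j(x)-\varphi_j(y)|$. The row $\hat d(x,\cdot)$ is determined by the distances from $x$ to the current landmarks. Indeed, a zero distance identifies $x$ with a recent point, and in the other case we need only $\varphi_j(x)$ and the distances to the recent points. By \eqref{eq:raw} and monotonicity,
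\[
\|d-\hat d\|_t^2\lesssim\varepsilon_t^2+\beta_k(m)\,\varepsilon_t\|d\|_t .
\]
Let $z$ be optimal for $X_t$, and let $\psi(x)$ minimize $\sum_{y\in X_t}(|p-z_y|-\hat d(x,y))^2$ over $p$. This requires no further distances from $x$. As in \eqref{eq:compete}, we have $\|g\|_t\le2\|\hat d-d_z\|_t$. Lemma~\ref{lem:decouple} now gives $\|d_\psi-d_z\|_t\lesssim\varepsilon_t+\|d-\hat d\|_t$, which proves the bound.
\end{proof}

\section{Discussion}

We determined the worst-case stress of out-of-sample embeddings with $m$ landmarks in each fixed dimension $k\ge2$, and the number of landmarks needed for a constant factor in every fixed dimension. The hardest data for $k\ge2$ lie near a hyperplane and consist of small clusters whose internal structure is invisible from outside. The three rates in \eqref{eq:law} reflect whether the integral of $|t|^{-2}$ near the origin of that hyperplane diverges as a power, diverges logarithmically, or converges. The results also show that the placement rule matters. No landmark selection gives the LMDS a constant-factor guarantee for $k\ge2$, whereas least-squares trilateration has one with a number of landmarks independent of $n$.

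Our bounds concern the worst case, and we have neither optimized the constants nor carried out experiments. The sampling algorithm is exponential in $m\log m$. The online theorem bounds the number of landmarks and replacements, but not the memory or the running time, and its second trilateration sums over all stored points.

It remains open whether one replacement per arrival, as allowed in \cite{TM}, suffices for \eqref{eq:law}. We also do not know whether the rate survives when the landmark coordinates are computed from the distances among the landmarks alone. Both questions are worth pursuing, because positive answers would bring the optimal guarantee closer to the methods used in practice.

\end{document}
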